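# A Sharp Importance Sampling Threshold for Missing Not at Random Data Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep generative models for data missing not at random, such as GINA, are trained with an importance weighted bound in which the missing entries are drawn from the decoder. Their theory has concentrated on whether the likelihood identifies the model. We ask what the bound recovers when the likelihood does. Consider a Gaussian decoder with $D$ outputs, logistic self-masking and $K$ importance samples. We show that, up to vanishing terms, the mean squared error of every near-maximizer has the exact order $\mathbb E(I-\log K)_+^2/D^2$, where $I$ is an explicit information quantity of order $D$. Consistency therefore needs exponentially many samples, with a sharp exponent, even with infinite data and an unrestricted encoder. We also determine what is learned with subexponentially many samples. If each entry is observed at least half of the time, the fitted self-masking vanishes and the decoder converges to the mean of the observed values. A rearrangement of the same draws removes the exponential cost.

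## 1 Introduction

An imputation method depends on its account of why entries are absent. In Rubin's classification [1], the mask may be independent of the data (MCAR), depend on observed entries alone (MAR), or depend on what is hidden (MNAR). The basic MNAR mechanism is self-masking, in which the value of an entry affects its own chance of being recorded.

GINA, due to Ma and Zhang [2], and its predecessor not-MIWAE [3] attach a model of the mask to a variational autoencoder. Both maximize a lower bound on the likelihood built from $K$ importance samples. Ma and Zhang state that this estimator is consistent for a sufficiently expressive encoder, with no condition on $K$ [2, Theorem 2]. Their argument takes the bound to be tight, which fails under self-masking. General theory gives consistency when the model is fixed and $K\to\infty$ [4]. Applications, however, combine a small $K$ with hundreds of variables. How large must $K$ be, and what is learned when it is smaller?

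We give three results.

- **The threshold** (Section 3.1). We prove matching upper and lower bounds on the error of the fitted decoder and mechanism. They determine the exponential rate of $K$ that is necessary and sufficient for consistency.
- **The limit for small $K$** (Section 3.2). We show that the estimator deletes the arrows from the data to the mask, under an explicit condition on the observation rate. The true mechanism need not be logistic, and the fitted one may be a dense linear layer in the data.
- **A remedy** (Section 4). A product-form bound with the same number of noise draws has error $O(1/K)$, up to a term that vanishes with the dimension.

## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** A record has entries $X_1,\dots,X_D$, and $R_d=1$ means that $X_d$ is observed. We write $u=\{d:R_d=0\}$ for the missing set and $W=(X_o,R)$ for the observed record. The auxiliary variable $U$ is always observed and may be constant. Let $s(t)=1/(1+e^{-t})$, and let $N$ be a standard normal variable with density $\varphi$.

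The decoder noise is fixed, as in [2], and we scale it to one. An entry with parameter $\theta_d=(f_d,a_d,b_d)$ is generated by

$$X_d=f_d+\epsilon_d,\qquad \epsilon_d\sim\mathcal N(0,1),\qquad P(R_d=1\mid X_d)=s(a_d\epsilon_d+b_d).\tag{1}$$

Fix $B\ge2$ and put $\Theta=[-B,B]^{3D}$. For $\theta\in\Theta$, let $p_\theta(W)$ be the likelihood of a record with independent entries. When $\theta$ is a function of a latent variable, (1) is latent-dependent self-masking: the logit $a_dX_d+g_d(z)$ corresponds to $b_d=a_df_d+g_d$.

**Definition 2.1 (Fit).** A *fit* consists of a latent space, a prior $p(z\mid U)$, an encoder $q(z\mid W,U)\ll p(z\mid U)$, and a measurable map $z\mapsto\theta(z)\in\Theta$.

**Problem setting.** Drawing the missing entries from the decoder amounts to drawing $\xi\sim\mathcal N(0,\mathrm{Id}_D)$ and forming the residuals $e_d=R_d(X_d-f_d)+(1-R_d)\xi_d$. Put

$$S(\theta,\xi)=\sum_{d=1}^D\Big[R_d\log\varphi(e_d)+\log s\big((2R_d-1)(a_de_d+b_d)\big)\Big].\tag{2}$$

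With independent draws $z^k\sim q$ and $\xi^k$, the GINA objective on infinitely many records is

$$\mathcal L_K=\mathbb E\log\frac1K\sum_{k=1}^Kw_k,\qquad w_k=\frac pq(z^k)\,e^{S(\theta(z^k),\xi^k)}.\tag{3}$$

Draw an index $\hat k$ with probabilities $\bar w_k=w_k/\sum_jw_j$, and set $\hat Z=z^{\hat k}$ and $\hat\xi=\xi^{\hat k}$. This is the approximate posterior associated with the bound [5, 6]. If $Z$ is the true latent variable, the error of a fit relative to a target map $\theta^\circ$ is

$$\mathcal E(\theta^\circ)=\frac1D\,\mathbb E\big|\theta(\hat Z)-\theta^\circ(Z)\big|^2 .$$

It covers both the decoder and the mechanism, and it is unaffected by reparameterizing either latent space.

**Definition 2.2 (Capacity).** A map $\theta(\cdot)$ has *capacity* at most $M$ if its domain can be divided into at most $e^M$ measurable cells, on each of which every coordinate varies by at most $1/D$.

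For example, suppose $\theta(z)$ is an $L$-Lipschitz function, in sup norms, of a hidden layer with values in $[-1,1]^H$. Then $M=H\log(1+2LD)$ suffices. The regime $M=o(D)$ thus expresses the bottleneck of an autoencoder.

### 2.2 Challenges in importance weighted training

The encoder in (3) proposes only $z$. If a missing entry has $a_d\ne0$, the weights depend on $\xi_d$, so Jensen's inequality is strict for every encoder and every finite $K$.

A loose bound need not give a biased estimator. Its gap might be nearly constant in the parameters, or the encoder might reduce it. We therefore need the slope of the gap as well as its size, and we need control over all encoders at once.

## 3 Establishing what the bound recovers under MNAR

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $B$, and also on $B'$ under D2 below. In particular they do not depend on $D$ or $K$.

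### 3.1 Necessary and sufficient conditions for consistency

We begin with data that follow the model and identify it.

**Data setting D1.** The pair $(U,Z)$ has an arbitrary law. Given $(U,Z)$, the entries are independent and follow (1) with parameters $\theta_d^*(Z)$. The map $\theta^*$ has capacity at most $M$, and every $\theta_d^*(z)$ lies in

$$\Theta_0=\big\{(f,a,b):\ |f|,|a|,|b|\le B-1,\ \ |a|\ge1/B,\ \ |b+a^2/2|\ge1/B\big\}.$$

The condition on $|a|$ says that self-masking is present. The last condition excludes a known non-identifiable configuration of the normal–logistic model [7].

**Model assumption A1.** The map of the fit has capacity at most $M$, where $1\le M\le D$.

**Assumption A2.** No fit of capacity at most $M$ that uses the true latent space and prior has an objective exceeding that of our fit by more than $\Delta\ge0$.

Every $\Delta$-maximizer among fits of capacity at most $M$ satisfies A1 and A2. This remains so if the priors are restricted to a family containing the true one.

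Let $\rho_d(z)=P(R_d=1\mid Z=z)$. Let $\nu_{d,z}$ be the law of the noise of a missing entry, whose density is proportional to $\varphi(x)\,s(-a_d^*(z)x-b_d^*(z))$. Define

$$I(z)=\sum_{d=1}^D\big(1-\rho_d(z)\big)\,\mathrm{KL}(\nu_{d,z}\,\|\,\varphi).$$

This measures how much the mask reveals about the noise in the hidden entries. Under D1, $cD\le I(z)\le CD$.

**Proposition 1 (Exact order of the error).** *Assume D1, A1 and A2, and put*

$$\Gamma=\frac{\mathbb E\,(I(Z)-\log K)_+^2}{D^2},\qquad \eta=\sqrt{\frac MD}+\frac\Delta D .$$

*Then, for all $D$ and $K$,*

$$c\,\Gamma-C\eta\ \le\ \mathcal E(\theta^*)\ \le\ C(\Gamma+\eta).$$

*In particular, if $D\to\infty$ and $M+\Delta=o(D)$, then $\mathcal E(\theta^*)\to0$ if and only if $(I(Z)-\log K)_+/D\to0$ in probability.*

See Appendix B for the proof. Resampling among $K$ draws moves their law by at most $\log K$ in relative entropy, while the missing entries require a move of $I$. We show that the shortfall gives the objective a proportional slope at the truth.

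**Remark (smaller model classes).** The proofs use A2 only for three maps: the truth, the truth with shifted intercepts $b_d$, and the map $\theta^0$ below. Near-optimality within any class containing the relevant maps, with the true prior and unrestricted encoders, is enough (Lemma 3).

### 3.2 Collapse of self-masking for subexponential $K$

We now identify the limit when $\log K=o(D)$. The data no longer have to follow (1).

**Data setting D2.** Given $(U,Z)$, the pairs $(X_d,R_d)$ are independent, with laws depending only on $Z$. Put

$$m_d(z)=\mathbb E[X_d\mid R_d=1,Z=z],\qquad \theta_d^0(z)=\big(m_d(z),\ 0,\ \operatorname{logit}\rho_d(z)\big).$$

Let $Y_{d,z}$ have the law of $X_d-m_d(z)$ given $R_d=1$ and $Z=z$. For a constant $B'$, assume that $\mathbb E\exp(Y_{d,z}^2/B'^2)\le2$ and $\operatorname{Var}Y_{d,z}\ge1/B'$. Assume also that $\theta^0$ takes values in $\Theta$, and that its coordinates vary by at most $B'/D$ on each of at most $e^M$ cells.

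The map $\theta^0$ treats the data as MCAR given $Z$. Setting D2 places no condition on the missing values, and it allows hard thresholding.

**Proposition 2 (Collapse).** *There is $\varepsilon_0=\varepsilon_0(B)>0$ with the following property. Assume D2, A1 and A2. Suppose that for every $d$ and $z$ at least one of the following holds:*

1. *$\rho_d(z)\ge1/2$;*
2. *the Wasserstein distance $W_2(Y_{d,z},N)$ is at most $\varepsilon_0$.*

*Then*

$$\mathcal E(\theta^0)\le C\,\frac{\log K+M+\Delta}{D}.$$

Condition 2 covers sufficiently weak logistic self-masking at low observation rates. Condition 1 comes from the following inequality, proved together with Proposition 2 in Appendix C.

**Lemma 1.** *If $1/2\le\rho<1$, then for all real $\delta,a,b$,*

$$\rho\log s(a\delta+b)+(1-\rho)\,\mathbb E\log s(-aN-b)-\frac{\rho\delta^2}2\ \le\ \rho\log\rho+(1-\rho)\log(1-\rho).$$

Moving the decoder a distance $\delta$ from the observed mean helps the missing model to tell observed values from imputed ones. The lemma says that this gain never exceeds the loss $\rho\delta^2/2$ in fit.

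**Remark (imputation bias).** Setting D1 with $b_d^*\ge0$ is a case of D2 with condition 1. Gaussian integration by parts gives

$$m_d-f_d^*=a_d^*\,\mathbb E s'(a_d^*N+b_d^*)/\rho_d,$$

which is bounded away from zero. When $\log K+M+\Delta=o(D)$, the decoder therefore keeps the whole selection bias, although the model is correctly specified and identifiable. Thus the conclusion of [2, Theorem 2] fails for fixed $K$ and large $D$.

The recommender experiment in [2] uses a missing model that is linear in all entries. These additional arrows collapse too.

**Proposition 3 (Dense missing models).** *Let the fit use the logit $a_de_d+\sum_jA_{dj}e_j+b_d$ in (2), where the matrix $A$ has zero diagonal and absolute row and column sums at most $B$. Under the assumptions of Proposition 2,*

$$\frac1D\Big(\|A\|_F^2+\mathbb E\sum_d\big[a_d(\hat Z)^2+(f_d(\hat Z)-m_d(Z))^2\big]\Big)\le C\sqrt{\frac{\log K+M}{D}}+C\,\frac\Delta D .$$

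See Appendix D for the proof.

## 4 A practical objective for self-masking

The bound (3) averages a product over the missing entries. Under (1) we may instead multiply averages, as in product-form estimators [8, 9]. Draw a single $z\sim q$, keep the noise $\xi^1,\dots,\xi^K$, and define

$$\tilde\Phi(\theta)=\sum_{d\notin u}\log\big[\varphi(e_d)\,s(a_de_d+b_d)\big]+\sum_{d\in u}\log\frac1K\sum_{k=1}^Ks(-a_d\xi_d^k-b_d),$$

$$\tilde{\mathcal L}_K=\mathbb E\Big[\log\frac pq(z)+\tilde\Phi(\theta(z))\Big].$$

This is again a lower bound on the expected log-likelihood. It costs one pass through the networks and $O(KD)$ further operations. Here we take $\hat Z=z$.

**Proposition 4 (Consistency without exponential cost).** *Assume D1, A1, and A2 for the objective $\tilde{\mathcal L}_K$. Then*

$$\mathcal E(\theta^*)\le C\Big(\frac1K+\frac{M+\Delta}D\Big).$$

See Appendix E for the proof.

## 5 Related works

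The objective (3) adapts the importance weighted autoencoder [10] and was introduced for MNAR data in [3], where it is shown to converge to the likelihood as $K\to\infty$. GINA [2] adds the conditional prior and the arrow $Z\to R$. That arrow is what places $\theta^0$ in the model. Xie, Xue and Wang [11] use a similar bound under conditional no self-censoring and expand its bias in powers of $1/K$.

The closest result on the estimator is due to Chérief-Abdellatif, Douc, Doucet and Marival [4]. For a fixed model, they prove consistency and efficiency as $K$ and the number of records grow. They also review the simulated likelihood literature, where inconsistency at fixed $K$ is familiar. Turner and Sahani [12] describe the general tendency of variational learning to favor parameters at which the bound is tight.

For a fixed importance sampler, Chatterjee and Diaconis [13] show that the required sample size is roughly the exponential of a relative entropy. We borrow their truncation idea in Lemma 6. The transition in the gap is that of Derrida's random energy model [14]. In high-dimensional regimes with approximately log-normal weights, the importance weighted bound [15] and its gradient estimators [16] revert to their one-sample versions.

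These high-dimensional results hold at given parameter values. Ours concern the maximizer over decoders, mechanisms and encoders. To our knowledge, the two-sided error bound and the identification of the collapsed limit are new. Product-form estimators are known, and Proposition 4 only adds a guarantee for this setting.

## 6 Worked example

Let $a_d^*=1$ and $b_d^*=0$ for all $d$, with any decoder allowed by D1. Half of the entries are missing on average, and

$$\kappa^*:=I/D=\mathbb E\big[s(N)\log 2s(N)\big]\approx0.047,\qquad m_d-f_d^*=2\,\mathbb Es'(N)\approx0.41 .$$

As $D\to\infty$ with $M+\Delta=o(D)$, our propositions give the following.

| Objective | Samples | Result |
|---|---|---|
| $\mathcal L_K$ | $\log K=o(D)$ | slopes tend to $0$; decoder is off by $0.41$ noise standard deviations |
| $\mathcal L_K$ | $\log K\sim\kappa D$, $0<\kappa<\kappa^*$ | error of order $(\kappa^*-\kappa)^2$ |
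| $\mathcal L_K$ | $\log K\sim\kappa D$, $\kappa\ge\kappa^*$ | consistent |
| $\tilde{\mathcal L}_K$ | any $K\to\infty$ | consistent |

For scale, $e^{\kappa^*D}$ is about $10^{20}$ at $D=1000$.

## 7 Conclusion

An identifiable MNAR model need not be recovered by the bound used to train it. Under self-masking, the usual bound needs $\log K$ to reach the information $I$ carried by the mask. Far below that level, under the conditions of Proposition 2, it learns only the dependence of the mask on the latent variable.

Our analysis concerns population objectives, bounded parameters, fixed Gaussian noise and learned logistic mechanisms, and its constants are not explicit. The lower bound in Proposition 1 applies to the decoder and mechanism jointly. We leave open the limit under strong masking with most entries missing, and an analogue of Proposition 4 for dense mechanisms.

## A Removing the prior and the encoder

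We use three standard facts.

- **(T1)** Under a density proportional to $\exp(-|x|^2/2+V(x))$ with $V$ concave, an $L$-Lipschitz function has variance at most $L^2$ [17].
- **(T2)** An $L$-Lipschitz function of independent standard normals is sub-Gaussian about its mean, with variance proxy $L^2$. A function of $D$ independent variables that changes by at most $C$ when one variable is changed has proxy $C^2D$ [18].
- **(T3)** If $\lambda>0$ and $\mathbb Ee^{\lambda Y_i}\le1$ for $i\le n$, then $\mathbb E\max_iY_i\le(\log n)/\lambda$. Hence $n$ centered variables with proxy $v$ have expected maximum at most $\sqrt{2v\log n}$.

This appendix holds under either data setting. Put $\Theta^+=[-B-1,B+1]^{3D}$ and $\zeta_d=1+R_d|X_d|+|\xi_d|$. On $\Theta^+$, the $d$-th summand of $S$ has first and second derivatives in $\theta_d$ bounded by $C\zeta_d$ and $C\zeta_d^2$. Define

$$\Phi(\theta)=\log\frac1K\sum_ke^{S(\theta,\xi^k)},\qquad F_z(\theta)=\mathbb E[\Phi(\theta)\mid Z=z].$$

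**Lemma 2.** *For every fit, allowing values in $\Theta^+$, we have $\mathbb E[\hat\xi_d^2\mid U,Z,W]\le C$. On $\Theta^+$, the partial derivatives of $F_z$ are bounded by $C$, and $\nabla^2F_z\succeq-C\,\mathrm{Id}$.*

**Proof.** Condition also on $\hat k=k$, on all latent draws, and on all noise except $\xi_d^k$. The density of $\xi_d^k$ is then proportional to $\varphi e^h$, where $h=\log\bar w_k$ satisfies $|h'|\le\sup|\partial S/\partial\xi_d|\le C$. Integration by parts gives

$$\mathbb E\hat\xi_d^2=1+\mathbb E[\hat\xi_dh'(\hat\xi_d)]\le1+C(\mathbb E\hat\xi_d^2)^{1/2},$$

which proves the first claim.

Apply it to a constant map with $q=p$. We have $\nabla\Phi=\sum_k\bar w_k\nabla S(\theta,\xi^k)$. The Hessian of $\Phi$ is $\sum_k\bar w_k\nabla^2S(\theta,\xi^k)$ plus a covariance matrix, and $\nabla^2S$ is block diagonal. Taking expectations proves the other claims. ∎

For the fit in A1, choose one value of $\theta(\cdot)$ from each cell. Let $\mathcal T$ be the set of these values, so that $\log|\mathcal T|\le M$. Let $\bar\theta(z)$ be the value chosen for the cell of $z$, and write $\bar\theta=\bar\theta(\hat Z)$. Since $|\bar\theta-\theta(\hat Z)|^2\le3/D$, it suffices to prove all four propositions with $\bar\theta$ in place of $\theta(\hat Z)$.

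**Lemma 3.** *(a) Under A1, every bounded measurable $g$ satisfies*

$$\mathcal L_K+\mathbb Eg(\bar\theta,Z)\le\mathbb E\max_{\theta\in\mathcal T}\big[\Phi(\theta)+g(\theta,Z)\big]+C.$$

*(b) Let $\theta^\circ$ map the true latent space into $\Theta$, with coordinates varying by at most $C/D$ on each of at most $e^M$ cells. Under A2,*

$$\mathcal L_K\ge\mathbb EF_Z(\theta^\circ(Z))-M-\Delta-C.$$

**Proof.** (a) Let $g_k=g(\bar\theta(z^k),Z)+S(\bar\theta(z^k),\xi^k)-S(\theta(z^k),\xi^k)$. Jensen's inequality gives

$$\log\frac1K\sum_kw_k+\sum_k\bar w_kg_k\le\log\frac1K\sum_kw_ke^{g_k}.$$

Rounding $\theta$ changes $S$ by at most $(C/D)\sum_d\zeta_d$. By Lemma 2, the left side therefore has expectation at least $\mathcal L_K+\mathbb Eg(\bar\theta,Z)-C$. On the right, move the expectation over $z^1,\dots,z^K$ inside the logarithm. The result is at most

$$\log\int e^{\Phi(\bar\theta(z))+g(\bar\theta(z),Z)}\,p(dz\mid U),$$

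which is at most the stated maximum.

(b) Choose a point $z_j$ in each cell $Q_j$. Consider the fit with the true prior $p^*$ and the map equal to $\theta^\circ(z_j)$ on $Q_j$. Its encoder is $p^*(\cdot\mid Q_j,U)$, where $j=j(W,U)$ maximizes

$$\mathbb E_\xi\Phi(\theta^\circ(z_j))+\log p^*(Q_j\mid U).$$

The objective of this fit is the expectation of that maximum. Bound it below using the cell that contains $Z$. The second term then contributes minus a conditional entropy, which is at least $-M$. By Lemma 2, replacing $\theta^\circ(z_j)$ with $\theta^\circ(Z)$ costs at most $C$. Now apply A2. ∎

In (b), the competing fit may also use $\theta^\circ$ itself. Keep the encoder and interpolate linearly between the two maps. By Lemma 2, the derivative of the objective along this path is bounded by $C$.

## B Proof for Proposition 1

Fix $Z=z$ and write $\theta^*=\theta^*(z)$, $\nu_d=\nu_{d,z}$ and $\gamma(z)=(I(z)-\log K)_+/D$. For a missing set $u$, put

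$$y_d(x)=s(-a_dx-b_d),\qquad V(\xi)=\sum_{d\in u}\log y_d(\xi_d),$$

$$G_u(\theta)=\log\mathbb Ee^{V(\xi)}-\mathbb E\log\frac1K\sum_ke^{V(\xi^k)}\ \ge0.$$

Let $G_z$ be the average of $G_u$ over the true mask, and let $\ell_z(\theta)=\mathbb E[\log p_\theta(W)\mid Z=z]$. Then

$$F_z=\ell_z-G_z .$$

The function $\ell_z$ is maximal at $\theta^*$, where its gradient vanishes. Finally, put $I_u=\sum_{d\in u}\mathrm{KL}(\nu_d\|\varphi)$. It has mean $I(z)$ and variance at most $CD$.

### B.1 Identifiability

**Lemma 4.** *For $\theta\in\Theta$, we have $\int\sqrt{p_\theta\,p_{\theta^*}}\le\exp(-c_0|\theta-\theta^*|^2)$, where $c_0=c_0(B)>0$.*

**Proof.** The left side factorizes, so consider one entry. Put $t=b-af$. The observed sub-density is $h(x)=\varphi(x-f)s(ax+t)$, which is analytic in $x$.

Suppose $(f,a,b)\in\Theta_0$. The identity $(\log h)''=-1-a^2s'(ax+t)$ determines $(a,t)$ up to a common sign. With the same sign, $f$ is determined too. With the opposite sign and mean $f'$, the identity $s(v)=e^vs(-v)$ forces $f'=f+a$ and $b=-a^2/2$, which is excluded. So no other parameter gives the same $h$.

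The derivatives of $\log h$ in $(f,a,t)$ are $x-f$, $x\,s(-ax-t)$ and $s(-ax-t)$. They are linearly independent, as one sees by letting $ax\to+\infty$.

It follows that $\|\sqrt{h_\theta}-\sqrt{h_{\theta^*}}\|_{L^2[0,1]}\ge c|\theta-\theta^*|$ uniformly. Otherwise, take a convergent sequence of pairs along which the ratio tends to zero. The two limits coincide by uniqueness, and the normalized differences then yield a null vector of the derivative, a contradiction. The affinity is therefore at most $1-c_0|\theta-\theta^*|^2$. ∎

### B.2 Size and slope of the gap

**Lemma 5.** *The function $\sqrt{G_z}$ is $C$-Lipschitz on $\Theta$.*

**Proof.** The function $\ell_z$ is a sum of functions of single entries, with bounded first and second derivatives. By Lemma 2, there is a constant $C_1$ that bounds all partial derivatives of $G_z$ and satisfies $\nabla^2G_z\preceq C_1\mathrm{Id}$ on $\Theta^+$. For $\theta\in\Theta$, the point $\theta-\nabla G_z(\theta)/C_1$ lies in $\Theta^+$. Nonnegativity of $G_z$ there gives $|\nabla G_z(\theta)|^2\le2C_1G_z(\theta)$. ∎

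**Lemma 6.** *$G_z(\theta^*)\le C\big(D\gamma(z)^2+\sqrt D\big)$.*

**Proof.** Fix $u$ and put $L=B\sqrt D$. The function $V$ is concave and $L$-Lipschitz. For $\beta\ge0$, let $\Lambda(\beta)=\log\mathbb Ee^{\beta V}$ and $h_\beta=e^{\beta V-\Lambda(\beta)}$. Let $P_\beta$ be the product measure with density $h_\beta$ relative to the Gaussian.

We have $\Lambda''=\operatorname{Var}_{P_\beta}V\le L^2$ by (T1). For $\beta\le1$, compactness and $|a_d^*|\ge1/B$ give $\Lambda''\ge c|u|$. The relative entropy $i(\beta)=\beta\Lambda'-\Lambda$ satisfies $i(0)=0$, $i(1)=I_u$ and $i'=\beta\Lambda''$.

Let $\mathcal G(\beta)=-\mathbb E\log\frac1K\sum_kh_\beta(\xi^k)$, so that $\mathcal G(1)=G_u(\theta^*)$. Then $\mathcal G\ge0$ and $\mathcal G(0)=\mathcal G'(0)=0$. Convexity of log-sum-exp gives $\mathcal G''\le L^2$. Extend $\mathcal G$ by zero to $\beta<0$. As in Lemma 5, $|\mathcal G'|^2\le2L^2\mathcal G$, and hence

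$$\mathcal G(1)\le2\mathcal G(\beta)+2L^2(1-\beta)^2.\tag{4}$$

Put $t=\log(K/16)-2L$. If $t\le0$, take $\beta=0$. Otherwise take the largest $\beta\le1$ with $i(\beta)\le t$. We claim that $\mathcal G(\beta)\le L+\log4$.

Only $t>0$ needs proof. Under $P_\beta$, the variable $\log h_\beta$ has mean at most $t$ and variance at most $L^2$. Thus $P_\beta(h_\beta\le K/16)\ge3/4$. The average

$$\frac1K\sum_kh_\beta(\xi^k)\,\mathbf 1\{h_\beta(\xi^k)\le K/16\}$$

has mean at least $3/4$ and variance at most $1/16$. It is therefore at least $1/4$ with probability at least $3/4$. Hence $\log\frac1K\sum_kh_\beta(\xi^k)$ has median at least $-\log4$. This variable is an $L$-Lipschitz function of the noise, so by (T1) its mean is within $L$ of its median. The claim follows.

If $\beta<1$, then $i(\beta)\ge t$, so $I_u-t\ge i(1)-i(\beta)\ge c|u|(1-\beta)$. Also $\mathbb E|u|\ge cD$. On the event $|u|\ge\frac12\mathbb E|u|$, (4) now gives

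$$G_u(\theta^*)\le C\sqrt D+C(I_u-\log K)_+^2/D .$$

The complementary event has probability at most $C/D$ by Chebyshev's inequality. On it, (4) with $\beta=0$ gives $G_u(\theta^*)\le CD$. Average over $u$, using $\operatorname{Var}I_u\le CD$. ∎

**Lemma 7.** *$\sum_d\partial_{b_d}G_z(\theta^*)\ge cD\gamma(z)$.*

**Proof.** Fix $u$ and $d\in u$. Let $\mu_d$ be the law of $\hat\xi_d$ when the weights are proportional to $e^{V(\xi^k)}$. Since $\partial_{b_d}\log y_d=y_d-1$,

$$\partial_{b_d}G_u=\mathbb E_{\nu_d}y_d-\mathbb E_{\mu_d}y_d .$$

Let $T=\sum_{k\ge2}e^{V(\xi^k)}\big/\prod_{j\in u\setminus\{d\}}y_j(\xi_j^1)$. By symmetry among the draws, the density of $\mu_d$ relative to $\nu_d$ is $\alpha\,\mathbb E_T[1/(y_d(x)+T)]$ for some $\alpha>0$.

Let $Y,Y'$ be independent copies of $y_d$ under $\nu_d$, independent of $T$. For $h(y)=y$ or $h(y)=\log y$, the two-copy formula for a covariance gives

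$$\mathbb E_{\nu_d}h(y_d)-\mathbb E_{\mu_d}h(y_d)=\frac\alpha2\,\mathbb E\,\frac{(h(Y)-h(Y'))(Y-Y')}{(Y+T)(Y'+T)}.$$

Note that $Y(1+T)\le Y+T\le1+T$. With $\alpha'=\frac\alpha2\mathbb E(1+T)^{-2}>0$, we obtain

$$\partial_{b_d}G_u\ge\alpha'\,\mathbb E(Y-Y')^2\ge c\alpha',$$

$$r_d:=\mathbb E_{\nu_d}\log y_d-\mathbb E_{\mu_d}\log y_d\le\alpha'\,\mathbb E\frac{(\log Y-\log Y')(Y-Y')}{YY'}\le C\alpha'.$$

The constants are uniform because $\Theta_0$ is compact and excludes $a=0$. Thus $\partial_{b_d}G_u\ge cr_d\ge0$.

Nonnegativity of $\mathrm{KL}(\mu_d\|\nu_d)$ gives

$$\mathrm{KL}(\mu_d\|\varphi)\ge\mathrm{KL}(\nu_d\|\varphi)-r_d .$$

The law of $\hat\xi$ has density at most $K$ relative to the Gaussian product measure. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies, so $\sum_{d\in u}\mathrm{KL}(\mu_d\|\varphi)\le\log K$. Hence $\sum_{d\in u}r_d\ge(I_u-\log K)_+$. Average over $u$ and apply Jensen's inequality. ∎

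### B.3 The upper bound

We use the affinity argument of [19]. Since $\mathbb E_\xi e^{\Phi(\theta)}=p_\theta(W)$, Jensen's inequality and Lemma 4 give, conditionally on $Z$,

$$\mathbb E\exp\tfrac12\big[\Phi(\theta)-\log p_{\theta^*}(W)+2c_0|\theta-\theta^*|^2\big]\le1 .$$

Apply (T3) and Lemma 3(a) with $g=2c_0|\theta-\theta^*(Z)|^2$, and Lemma 3(b) with $\theta^\circ=\theta^*$. This yields

$$2c_0\,\mathbb E|\bar\theta-\theta^*(Z)|^2\le\mathbb EG_Z(\theta^*(Z))+3M+\Delta+C.\tag{5}$$

Lemma 6 bounds the right side by $CD(\Gamma+\eta)$.

### B.4 The lower bound

We first exhibit a map that scores better than the truth. Obtain $\theta^\circ(z)$ from $\theta^*(z)$ by subtracting $\tau\gamma(z)$ from every $b_d$, where $\tau>0$ is a small constant. The function $\gamma$ is bounded by $C$ and varies by at most $C/D$ on the cells of $\theta^*$. So Lemma 3(b) applies to $\theta^\circ$. By Lemmas 2 and 7 and $\nabla\ell_z(\theta^*)=0$,

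$$F_z(\theta^\circ)\ge F_z(\theta^*)+(c\tau-C\tau^2)D\gamma(z)^2 .$$

Taking $\tau$ small enough gives

$$\mathcal L_K\ge\mathbb EF_Z(\theta^*(Z))+cD\Gamma-M-\Delta-C.\tag{6}$$

Next we bound the score of the fit in terms of its error. The term $\sum_dR_d\log\varphi(X_d)$ of $\Phi(\theta)$ does not depend on $\theta$, so its fluctuation contributes nothing to $\mathbb E\max_\theta[\Phi-F_Z]$. The rest of $\Phi(\theta)$ has two parts:

- a sum of independent terms bounded by $C(1+|X_d|)$;
- the term $\log\frac1K\sum_ke^{V(\xi^k)}$, which is $B\sqrt D$-Lipschitz in the noise for each mask.

Adding $d$ to $u$ changes the noise average of the second part by an amount between $\mathbb E\log y_d(N)\ge-C$ and $0$. The lower limit follows from Jensen's inequality with the old weights, which are independent of the $\xi_d^k$. By (T2), both parts are sub-Gaussian with proxy $CD$ given $Z$. Lemma 3(a) with $g=-F_Z$, together with (T3), gives

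$$\mathcal L_K\le\mathbb EF_Z(\bar\theta)+C\sqrt{DM}.\tag{7}$$

Finally, $\ell_z\le\ell_z(\theta^*)$ and Lemma 5 imply

$$F_z(\theta)-F_z(\theta^*)\le G_z(\theta^*)-G_z(\theta)\le C\sqrt{G_z(\theta^*)}\;|\theta-\theta^*|.$$

Combine this with (6), (7), Lemma 6 and the Cauchy–Schwarz inequality. Writing $\bar{\mathcal E}=\mathbb E|\bar\theta-\theta^*(Z)|^2/D$, we get

$$c\,\Gamma\le C\sqrt{(\Gamma+\eta)\,\bar{\mathcal E}}+C\eta\le\tfrac c2(\Gamma+\eta)+C\bar{\mathcal E}+C\eta .$$

Rearranging proves the lower bound. The last statement of Proposition 1 follows because $\gamma$ is bounded. ∎

## C Collapse of self-masking

### C.1 Proof of Lemma 1

All three terms on the left are nonpositive. On a superlevel set, therefore, $\delta$ is bounded, $a\delta+b$ is bounded below, and $\mathbb E(aN+b)_+$ is bounded above. Writing $aN+b=a(N-\delta)+(a\delta+b)$ shows that $a$ is bounded, and then so is $b$. Hence the maximum is attained. If $a=0$ at the maximum, the inequality is immediate.

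Suppose $a\ne0$ there. Put $t=a\delta+b$ and $\pi(x)=s(ax+b)$. The first-order conditions in $\delta$, $b$ and $a$ are

$$\delta=a\,s(-t),\qquad \rho\,s(-t)=(1-\rho)\,\mathbb E\pi(N),\qquad \rho\,s(-t)\,\delta=(1-\rho)\,\mathbb E[N\pi(N)].$$

Let $h$ be the density proportional to $\varphi\pi$. The first condition says that $\delta$ is the mode of $h$. The other two say that $\delta$ is its mean.

We use the first condition and the identity $s(t+r)+s(t-r)=1+\sinh t/(\cosh t+\cosh r)$. They give

$$\frac d{dv}\log\frac{h(\delta+v)}{h(\delta-v)}=a\sinh t\,\Big[\frac1{\cosh t+1}-\frac1{\cosh t+\cosh av}\Big].$$

If $t\ne0$, this has a fixed nonzero sign for $v>0$. Then $\int_0^\infty v\,[h(\delta+v)-h(\delta-v)]\,dv\ne0$, so $\delta$ is not the mean.

Hence $t=0$, which gives $\delta=a/2$ and $b=-a^2/2<0$. Then $\mathbb E\pi(N)<1/2$, and the second condition yields $\rho<1-\rho$. This is a contradiction. ∎

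### C.2 Proof for Proposition 2

We need a quantitative form of Jensen's inequality. If $|t|\le C$, $\mathbb EY=0$, $\mathbb EY^2\le C$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$, then

$$\mathbb E\log s(t+Y)\le\log s(t)-c\,\mathbb EY^2.\tag{8}$$

Indeed, $\log s$ is concave, and strongly concave on bounded intervals. The fourth moment bound places half of $\mathbb EY^2$ on a fixed bounded interval.

Fix $z$ and $d$. Let $J_d(f,a,b)$ be the conditional mean of the $d$-th summand of $S$. Put $B_1=B+2B^2$; this larger range is used in Appendix D.

**Lemma 8.** *Under the assumptions of Proposition 2, $J_d(\theta_d)\le J_d(\theta_d^0)-c_1|\theta_d-\theta_d^0|^2$ on $[-B_1,B_1]^3$, where $c_1=c_1(B,B')>0$.*

**Proof.** Drop the indices, and put $\delta=m-f$ and $\pi(x)=s(ax+b)$. Up to the additive constant $\rho\,\mathbb E\log\varphi(Y)$,

$$J=-\frac{\rho\delta^2}2+\rho\,\mathbb E\log\pi(\delta+Y)+(1-\rho)\,\mathbb E\log(1-\pi(N)).$$

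Its value at $\theta^0$ is $J^0=\rho\log\rho+(1-\rho)\log(1-\rho)$. We first show that

$$J\le J^0-ca^2.\tag{9}$$

Under condition 1, this follows from (8), applied to $aY$, and Lemma 1.

Under condition 2, take $\varepsilon_0\le1$. Subtract from $y\mapsto\log\pi(\delta+y)$ its tangent at zero. The remainder has derivative at most $a^2|y|/4$ in absolute value. Both $Y$ and $N$ are centered, so an optimal coupling shows that replacing $Y$ by $N$ changes $J$ by at most $\varepsilon_0a^2$. The Gibbs variational inequality gives

$$\mathbb E\log\pi(\delta+N)-\delta^2/2\le\log\mathbb E\pi(N).$$

Since $\log''\le-1$ on $(0,1]$, we also have

$$\mathbb E\log(1-\pi(N))\le\log(1-\mathbb E\pi(N))-\tfrac12\operatorname{Var}\pi(N).$$

Here $\operatorname{Var}\pi(N)\ge ca^2$ and $1-\rho\ge s(-B)$. So $J\le J^0-(c-\varepsilon_0)a^2$, with $c$ depending only on $B$. Choosing $\varepsilon_0\le c/2$ proves (9).

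On the plane $a=0$, strong concavity gives $J(f,0,b)\le J^0-c(\delta^2+(b-b^0)^2)$. Moreover $\partial_aJ(\theta^0)=0$, and the second derivatives of $J$ are bounded. Therefore

$$J\le J(f,0,b)+C|a|\,|\theta-\theta^0|\le J^0-c|\theta-\theta^0|^2+Ca^2 .$$

A convex combination of this inequality and (9) eliminates the term $Ca^2$. ∎

To prove the proposition, condition on $Z$. The quantity $S^0=S(\theta^0,\xi)$ does not depend on $\xi$, so $\Phi(\theta^0)=S^0$. The difference $S(\theta,\xi)-S^0$ is a sum of independent terms.

By Lemma 8, the $d$-th term has mean at most $-c_1|\theta_d-\theta_d^0|^2$. Its absolute value is at most $C\zeta_d|\theta_d-\theta_d^0|$, so it is sub-Gaussian with proxy $C|\theta_d-\theta_d^0|^2$. For a small constant $\lambda>0$, it follows that

$$\mathbb E\exp\lambda\big[S(\theta,\xi)-S^0+\tfrac{c_1}2|\theta-\theta^0|^2\big]\le1 .$$

Now use $\Phi(\theta)\le\max_kS(\theta,\xi^k)$ and apply (T3) to the $K|\mathcal T|$ pairs $(\theta,k)$. Lemma 3(a) gives

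$$\mathcal L_K+\tfrac{c_1}2\,\mathbb E|\bar\theta-\theta^0(Z)|^2\le\mathbb ES^0+(M+\log K)/\lambda+C.$$

Lemma 3(b) gives $\mathcal L_K\ge\mathbb ES^0-M-\Delta-C$. Subtracting completes the proof. ∎

## D Proof for Proposition 3

We may assume $\log K\le D$, since the left side is at most $C$. The bounds $|\partial S/\partial\xi_d|\le C$ and $|\nabla_{\theta_d}S|\le C\zeta_d$ still hold. So do the moment bound of Lemma 2 and, with it, Lemma 3(a). The competitor in Lemma 3(b) has $A=0$ and is unchanged. Condition on $Z$ throughout.

**The mean.** The variable $\sum_jA_{dj}(e_j-\mathbb Ee_j)$ is independent of $(R_d,e_d)$. The $e_j$ are independent, with bounded fourth moments and variances at least $1-\rho_j\ge s(-B)$. So this variable meets the conditions of (8), and its variance is at least $c\sum_jA_{dj}^2$.

Apply (8) conditionally on $(R_d,e_d)$ on an event $\{|e_d|\le C\}$ of probability at least $1/2$. Apply the ordinary Jensen inequality on its complement. With $\tilde b_d=b_d+\sum_jA_{dj}\mathbb Ee_j\in[-B_1,B_1]$, Lemma 8 gives

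$$\mathbb ES(\theta,\xi)\le\sum_dJ_d(f_d,a_d,\tilde b_d)-c\|A\|_F^2\le\mathbb ES^0-g(\theta,Z),$$

where $g=c\big(\|A\|_F^2+\sum_d[a_d^2+(f_d-m_d)^2]\big)$.

**The fluctuation.** Put $\tilde S=S-\sum_dR_d\log\varphi(X_d)$; the subtracted term depends on neither $\theta$ nor $\xi$. Reveal the independent triples $(R_d,R_dX_d,\xi_d)$ in order, and let $\chi_d$ be the martingale increments of $\tilde S$.

Replacing the $d$-th triple by an independent copy changes $\tilde S$ by at most $C(\zeta_d+\zeta_d'+\sum_j|A_{dj}|\zeta_j)$. Hence $|\chi_d|\le C(\zeta_d+\sum_{j<d}|A_{dj}|\zeta_j)$. The row and column bounds on $A$ then give

$$\sum_d\big(\chi_d^2+\mathbb E_{d-1}\chi_d^2\big)\le C\sum_d\zeta_d^2 .$$

Applying $e^{x-x^2/2}\le1+x+x^2/2$ to each increment yields, for every $\lambda>0$,

$$\mathbb E\exp\Big(\lambda(\tilde S-\mathbb E\tilde S)-C\lambda^2\sum_d\zeta_d^2\Big)\le1 .$$

Also $\mathbb E\max_k|\xi^k|^2\le C(D+\log K)\le CD$. By (T3), the expected maximum of $\tilde S-\mathbb E\tilde S$ over the pairs $(\theta,k)$ is at most $(M+\log K)/\lambda+C\lambda D$.

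Optimize $\lambda$, use $\Phi\le\max_kS$, and apply both parts of Lemma 3. This gives

$$\mathbb Eg(\bar\theta,Z)\le C\sqrt{D(M+\log K)}+M+\Delta+C,$$

which is the claim. ∎

## E Proof for Proposition 4

Apply the moment bound of Lemma 2 to each missing entry separately. It shows that the partial derivatives of $\mathbb E_\xi\tilde\Phi$ in $\theta_d$ are bounded by $C(1+R_d|X_d|)$. The proof of Lemma 3 therefore applies with one latent draw and with $\tilde\Phi$ in place of $\Phi$.

By independence across entries, $\mathbb E_\xi e^{\tilde\Phi(\theta)}=p_\theta(W)$. Hence (5) holds with $G_u$ replaced by

$$-\sum_{d\in u}\mathbb E\log v_d,\qquad v_d=\frac{\frac1K\sum_ky_d(\xi_d^k)}{\mathbb Ey_d(N)} .$$

Each $v_d$ is an average of $K$ bounded independent variables of mean one, so $\mathbb E(v_d-1)^4\le C/K^2$. Convexity gives $\mathbb Ev_d^{-2}\le\mathbb Ey_d(N)^{-2}\le C$. Since $-\log v\le-(v-1)+(v-1)^2/v$, the Cauchy–Schwarz inequality yields $-\mathbb E\log v_d\le C/K$. Substituting into (5) proves the proposition. ∎
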